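# Non-Local Traffic Flow Without Lanes: Safety, Global Stabilization and the Local Limit under Singular Nudging

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies non-local conservation laws on a torus of dimension $d\ge2$. For $d=2$ they describe lane-free traffic on a ring-road. It is first shown that the usual models are unsafe: if the speed is a Lipschitz function of short-range density averages with bounded kernels, and the equilibrium speed is not constant, then the jam density cannot be respected for all initial data. Nudging with a kernel singularity of order $|z|^{1-d}$ removes this obstruction, and no weaker singularity does. More specifically, every $C^2$ function of averages with compactly supported $BV$ kernels becomes a *monotone* law, with the same fundamental diagram, when a suitable and sufficiently strong nudging term is added. For monotone laws and arbitrary data between vacuum and jam density, the paper proves global existence and uniqueness, the maximum principle, and global exponential stability of uniform flow in $L^2$. It also proves strong convergence to the entropy solution of the local conservation law as the horizon $\varepsilon$ tends to zero. For $BV$ data and bounded times the $L^1$ error is $O(\sqrt\varepsilon)$, and this order cannot be improved in general. Every scalar conservation law with $C^3$ flux on the torus arises as such a limit.

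## 1. Introduction

In non-local traffic flow models the speed of a vehicle depends on averages of the surrounding density (see [4, 13]). Karafyllis, Theodosis and Papageorgiou [15] let the speed depend on the upstream density as well, and treated this "nudging" term as a feedback law to be designed. On a one-dimensional ring-road they proved well-posedness and a maximum principle, and showed that nudging raises the equilibrium flow. For a look-behind horizon equal to the whole ring they proved local exponential stability, and they suggested that more general laws might give global results.

The one-dimensional theory has since advanced considerably. Global exponential stability for linear speed functions was proved in [14]. Convergence to the local model as the horizon vanishes was proved for look-ahead laws in [6, 8], among other works. Keimer and Pflug [16] obtained weak-star convergence for two-sided laws by passing to a Hamilton–Jacobi equation for the primitive of the density. This limit matters for design, because it shows that the fundamental diagram governs large-scale transients and not only equilibria.

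However, nudging was proposed in [20] for *lane-free* traffic, where vehicles use the whole two-dimensional road surface. Much less is known in several dimensions, where the primitive of the density is not available. Upper bounds on the density are usually enforced by an additional local factor in the speed (see [11]). Without such a factor, solutions may blow up when the kernel is only of bounded variation [10]. The local limit has been justified in the presence of viscosity and fails in general without it [9]. We are not aware of an earlier result which establishes it beyond shock formation for an inviscid equation with a non-local speed in more than one dimension.

The present paper asks which non-local speed laws can work without lanes. On a torus of dimension $d\ge2$, it is shown that:

(i) a law which respects the jam density produces only divergence-free speed fields, unless it uses lateral motion and is at least as sensitive to small groups of vehicles as a kernel of order $|z|^{1-d}$ (Theorem 2.2);

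(ii) a class of laws with singular kernels, called monotone laws, is globally well-posed, satisfies the maximum principle and globally stabilizes uniform flow (Theorems 2.5 and 3.2);

(iii) every $C^2$ function of averages with compactly supported $BV$ kernels can be made monotone by sufficiently strong nudging, without changing its fundamental diagram (Theorem 3.1);

(iv) for monotone laws the density converges strongly to the entropy solution of the local model, with error $O(\sqrt\varepsilon)$ for $BV$ data on bounded time intervals, and this order is optimal in general (Theorem 3.3 and Proposition 3.4).

Here nudging means a push exerted by neighbouring vehicles, which may be behind, beside or ahead. Statement (iv) is the main result. Its proof needs no total variation bound for the non-local solution.

Several tools come from earlier work. Singular repulsive kernels are known to give density bounds in other settings (see [1, 3, 21]), and our uniqueness proof follows Yudovich [22] in the Lagrangian form of [19]. The Lyapunov functional is that of [15], combined with a Fourier estimate as in [14]. The truncated entropy flux is modelled on Crandall and Majda [12]. The error estimate uses the method of Kruzhkov and Kuznetsov [17, 18], with derivatives placed on the exact solution as in [5, 7]. A one-dimensional analogue of the linear correction in (iii) appears in [16, Remark 4.2].

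Section 2 presents the models, the obstruction and the well-posedness theorem. Section 3 deals with design, stabilization and the local limit. Examples, including a road with side boundaries, are given in Section 4. Section 5 contains the proofs and Section 6 the concluding remarks. An auxiliary lemma is proved in the Appendix.

**Notation.**

* $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Functions on $\mathbb T$ are identified with periodic functions. We write $\rho[t]=\rho(t,\cdot)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$.
* $R>0$ is the jam density. $\mathcal X$ is the set of measurable $\rho:\mathbb T\to[0,R]$, with the $L^1$ distance. $TV(\rho)$ is the total variation on $\mathbb T$.
* $\|\cdot\|_p$ is the $L^p$ norm, over $\mathbb T$ for profiles and over $\mathbb R^d$ for kernels.
* For a kernel $h$ we set $(h*\rho)(x)=\int_{\mathbb R^d}h(z)\rho(x-z)dz$ and $h^\varepsilon(z)=\varepsilon^{-d}h(z/\varepsilon)$. Convolutions with finite measures are defined almost everywhere. $\delta_0$ is the Dirac measure at the origin.
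* $\mu(s)=s\ln(e+1/s)$. This function is concave and increasing, with $\mu(s)\ge s$ and $\int_0^1ds/\mu(s)=\infty$.
* $\mathcal K$ is the class of compactly supported, scalar or vector-valued $h\in L^1(\mathbb R^d)$ for which there is a constant $C$ with $\|h(\cdot+y)-h\|_1\le C\mu(|y|)$ for all $y$. It contains all compactly supported $BV$ functions.

## 2. Non-Local Lane-Free Traffic Flow Models

We consider the problem

$$\partial_t\rho+\operatorname{div}(\rho v)=0,\quad t\ge0,\ x\in\mathbb T,\tag{2.1}$$

$$v[t]=K(\rho[t]),\tag{2.2}$$

$$\rho[0]=\rho_0\in\mathcal X.\tag{2.3}$$

For $d=2$, $x_1$ is the position along the ring-road and $x_2$ is the lateral position. The one-dimensional model of [15] satisfies the maximum principle

$$\rho_{\min}:=\operatorname{ess\,inf}\rho_0\le\rho(t,x)\le\operatorname{ess\,sup}\rho_0=:\rho_{\max}.\tag{2.4}$$

We start with a much weaker requirement.

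**Definition 2.1:** *A speed law is a continuous mapping $K:\mathcal X\to C^0(\mathbb T;\mathbb R^d)$. A solution on $[0,T]$ is a function $\rho\in C^0([0,T];\mathcal X)$ which satisfies (2.1), (2.2) in the sense of distributions, together with (2.3). The law is safe if every smooth $\rho_0\in\mathcal X$ admits a solution on $[0,T]$ for some $T>0$.*

Thus safety only asks that the density can stay in $[0,R]$ for a short time.

The usual non-local laws, including the direct extensions of those in [15], have the form

$$K(\rho)=\Phi\big(h_1*g_1(\rho),\dots,h_l*g_l(\rho)\big),\tag{2.5}$$

where $\Phi$ and the $g_i$ are locally Lipschitz and the $h_i\in L^1(\mathbb R^d)$ have compact support. For the uniform profile $\rho\equiv s$, such a law gives a constant vector $V(s)$, the *equilibrium speed*. The *fundamental diagram* is $Q(s)=sV(s)$.

We measure the sensitivity of a law to small groups of vehicles by

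$$\theta_K(s)=\sup\big\{\|K(\rho)-K(\sigma)\|_\infty:\ \rho,\sigma\in\mathcal X,\ |\{\rho\ne\sigma\}|\le s\big\}.\tag{2.6}$$

Our first result is an obstruction.

**Theorem 2.2:** *Let $K$ be a safe speed law. Suppose that either*

*(a) $\theta_K(s)=o(s^{1/d})$ as $s\to0$, or*

*(b) there is no lateral motion, i.e., the components $K_2,\dots,K_d$ vanish.*

*Then $\operatorname{div}K(\rho)=0$ for all $\rho\in\mathcal X$. If, in addition, $K$ has the form (2.5) with kernels supported in $\{|z|\le1/4\}$, then the equilibrium speed does not depend on the density.*

**Remarks: (i)** For the law (2.5) we have $\theta_K(s)\le C\sum_i\sup_{|E|\le Cs}\int_E|h_i|$. By Hölder's inequality and absolute continuity of the integral, (a) holds whenever the kernels are in $L^{d/(d-1)}$. This includes bounded kernels and $BV$ kernels. Condition (a) also holds for kernels which are $o(|z|^{1-d})$ at the origin and bounded away from it. *Every short-range law of these types with a density-dependent equilibrium speed is therefore unsafe.*

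**(ii)** In one dimension a bounded kernel already has the critical sensitivity $\theta_K(s)=O(s)$. This is why the obstruction is not seen in [15].

**(iii)** The theorem concerns purely non-local speeds. Laws which use the point value of the density, or averages along a single line, fall outside Definition 2.1.

We now turn to laws which can have the critical sensitivity. Consider

$$K(\rho)=F(w*\rho)+\sum_{j=1}^mk_j*g_j(\rho).\tag{2.7}$$

Here $F\in C^2(\mathbb R^l;\mathbb R^d)$, $w\in BV(\mathbb R^d;\mathbb R^l)$ has compact support, and $g_j\in C^2([0,R])$. The nudging kernels $k_j\in\mathcal K$ take values in $\mathbb R^d$ and satisfy

$$\operatorname{div}k_j=a_j\delta_0-J_j,\qquad a_j=J_j(\mathbb R^d),\tag{2.8}$$

for some finite signed measures $J_j$.

Put $|w|=\sum_i|w_i|$ and $|Dw|=\sum_i|Dw_i|$. Let $L_1$ and $L_2$ be the largest values of $|\partial_iF|$ and $|\partial_i\partial_{i'}F|$, over all indices and over the box $\prod_i[-R\|w_i\|_1,R\|w_i\|_1]$. Define the measure

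$$\nu=L_1|Dw|+L_2R\,|Dw|(\mathbb R^d)\,|w|\,dz.\tag{2.9}$$

**Definition 2.3:** *A law (2.7), (2.8) is called monotone if the following hold.*

**(H1)** *Either all $g_j$ are affine, or $Dw$ and all $J_j$ have densities in $\mathcal K$.*

**(H2)** *There is $J\in L^1(\mathbb R^d)$ with $J\ge0$ and $\int J>0$ such that, as measures,*

$$\sum_{j=1}^mg_j'(s)J_j\ge\nu+J\,dz\quad\text{for all }s\in[0,R].\tag{2.10}$$

Condition (H1) is a regularity assumption. Condition (H2) says that the nudging terms outweigh any compression caused by $F(w*\rho)$. When $F=0$ we have $\nu=0$, and no minimum strength is required.

The following lemma, proved in the Appendix, provides explicit kernels.

**Lemma 2.4:** *Let $\chi\ge0$ be Lipschitz on the unit sphere, and let $\omega\in C^2([0,\infty))$ be non-increasing with compact support. Define*

$$k(z)=\chi(z/|z|)\,\omega(|z|)\,\frac{z}{|z|^d},\qquad J_k(z)=-\chi(z/|z|)\,\frac{\omega'(|z|)}{|z|^{d-1}}\ge0.\tag{2.11}$$

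*Then $k,J_k\in\mathcal K$ and $\operatorname{div}k=(\int J_k)\,\delta_0-J_k$. Moreover, $\int_E|k|\le C|E|^{1/d}$ for all measurable sets $E$.*

With this kernel, a vehicle at $x-z$ pushes the vehicle at $x$ directly away from itself.

**Theorem 2.5:** *Let $K$ be a monotone law. For every $\rho_0\in\mathcal X$, problem (2.1)–(2.3) has a unique solution, defined for all $t\ge0$. It satisfies (2.4) almost everywhere. In particular, $K$ is safe.*

## 3. Controlling Non-Local Lane-Free Traffic Flow Models

The first result of this section shows that a given law can be repaired by nudging.

**Theorem 3.1 (Design of the Nudging Term):** *Let $F\in C^2(\mathbb R^l;\mathbb R^d)$, let $w\in BV(\mathbb R^d;\mathbb R^l)$ be supported in $\{|z|\le\zeta_0\}$, and let $\zeta>\zeta_0$. Put $k_0(z)=(1-|z|/\zeta)_+^3\,z/|z|^d$. There exist $\kappa_0>0$ and $\bar k\in\mathcal K$, supported in $\{|z|\le\zeta\}$, such that for every $\kappa\ge\kappa_0$ the law*

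$$K(\rho)=F(w*\rho)+(\kappa k_0+\bar k)*\rho$$

*is monotone, has the same fundamental diagram as $F(w*\rho)$, and satisfies $\theta_K(s)=O(s^{1/d})$. If $w$ is Lipschitz, one may take $\bar k=0$.*

Consequently, $o(s^{1/d})$ cannot be replaced by $O(s^{1/d})$ in Theorem 2.2.

To display the role of the horizon, we rescale a monotone law by $\varepsilon\in(0,1]$:

$$K_\varepsilon(\rho)=F(w^\varepsilon*\rho)+\sum_{j=1}^mk_j^\varepsilon*g_j(\rho).\tag{3.1}$$

This law has the same fundamental diagram. The measures $J_j$ and $\nu$ are dilated and multiplied by $\varepsilon^{-1}$, so $K_\varepsilon$ is monotone with $J$ replaced by $\varepsilon^{-1}J^\varepsilon$. We denote the corresponding solution by $\rho_\varepsilon$.

**Theorem 3.2 (Global Stabilization):** *Let $K$ be a monotone law. Then*

$$\gamma:=\inf_{\xi\ne0}\frac{\int J(z)(1-\cos(\xi\cdot z))\,dz}{\min(1,|\xi|^2)}>0.\tag{3.2}$$

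*For every $\varepsilon\in(0,1]$ and every $\rho_0\in\mathcal X$ with $\rho^*:=\int_{\mathbb T}\rho_0>0$,*

$$\|\rho_\varepsilon[t]-\rho^*\|_2^2\le\frac{2\rho_{\max}}{\rho^*}\exp(-\gamma\varepsilon\rho^*t)\,\|\rho_0-\rho^*\|_2^2\quad\text{for all }t\ge0.\tag{3.3}$$

The horizon may be arbitrarily short, and the initial profile may contain both empty and fully jammed regions.

The main result relates the non-local model to the local conservation law

$$\partial_tu+\operatorname{div}Q(u)=0,\qquad u[0]=u_0.\tag{3.4}$$

**Theorem 3.3 (Local Limit in Several Dimensions):** *Let $K$ be a monotone law with fundamental diagram $Q$. There is a constant $C$, depending only on the law, with the following property. For all $\rho_0\in\mathcal X$, $u_0\in\mathcal X\cap BV$, $\varepsilon\in(0,1]$ and $t\ge0$, the entropy solution $u$ of (3.4) satisfies*

$$\|\rho_\varepsilon[t]-u[t]\|_1\le\|\rho_0-u_0\|_1+C\sqrt{\varepsilon\,TV(u_0)\big(1+t\,TV(u_0)\big)}.\tag{3.5}$$

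*Moreover, for every $\rho_0\in\mathcal X$ and $T>0$, $\rho_\varepsilon$ converges in $C^0([0,T];L^1(\mathbb T))$, as $\varepsilon\to0$, to the entropy solution with $u_0=\rho_0$.*

**Proposition 3.4 (Optimality of the Rate):** *Let $K$ be a monotone law for which the component $Q_1$ is affine on some interval $[s_1,s_2]$ with $0<s_1<s_2\le R$. Let $\rho_0=u_0$ equal $s_1$ for $0<x_1<1/2$ and $s_2$ for $1/2<x_1<1$. Then there is $c_0>0$ such that*

$$\max_{0\le t\le1}\|\rho_\varepsilon[t]-u[t]\|_1\ge c_0\sqrt\varepsilon\quad\text{for all }\varepsilon\in(0,1/4].$$

**Remarks: (i)** Let $Q\in C^3([0,R];\mathbb R^d)$ be any flux, normalized by $Q(0)=0$. Take for $F$ a $C^2$ extension of $Q(s)/s$, take a scalar kernel $w$ with $\int w=1$, and apply Theorem 3.1. Then Theorem 3.3 gives the entropy solutions of (3.4) as strong limits of inviscid non-local transport. No convexity or genuine nonlinearity is needed. This is a multi-dimensional counterpart of the approximation principle of [16].

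**(ii)** The order $\varepsilon$ of the decay rate in (3.3) cannot be improved in general. If $Q_2\equiv0$ and a non-constant $\rho_0\in\mathcal X\cap BV$ depends only on $x_2$, then $u$ is stationary. By (3.5), for small $\varepsilon$ the deviation from $\rho^*$ cannot be halved before a time of order $1/\varepsilon$.

## 4. Illustrative Examples

In this section $d=2$.

**Example 4.1 (The product law).** The direct extension of the law in [15] is

$$v=\big(f(w_1*\rho)\,g(w_2*\rho),\,0\big),$$

where $f,g\in C^2$ and $w_1*\rho$, $w_2*\rho$ are averages over rectangles ahead of and behind the vehicle. If the rectangles lie within distance $1/4$ of the vehicle and $fg$ is not constant on $[0,R]$, this law is unsafe by Theorem 2.2. The reason is that vehicles in a bumper-to-bumper file see different traffic beside them, and so choose different speeds.

Theorem 3.1 repairs the law. If the rectangles are replaced by Lipschitz weights supported in the unit disc, the repaired and rescaled law is simply

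$$v(t,x)=\big(f(w_1^\varepsilon*\rho)\,g(w_2^\varepsilon*\rho),\,0\big)+\kappa\int_{|z|<2}\Big(1-\frac{|z|}2\Big)^3\frac{z}{|z|^2}\,\rho(t,x-\varepsilon z)\,dz.$$

Here $J_{k_0}\ge3/8$ on the unit disc, so every $\kappa>\frac83\|\nu\|_\infty$ is sufficient. This design does not guarantee a non-negative longitudinal speed. The next one does.

**Example 4.2 (Cones of vision and of nudging).** Let $f,g\in C^2([0,R])$ be non-negative, with $f'<0$ and $g'\ge0$. Let $\chi,\omega,\tilde\omega$ be as in Lemma 2.4. Suppose that $\chi$ is supported in the forward directions $\{e_1>0\}$ and is even in $e_2$, with $\int\chi(e)e_1\,de=\int_0^\infty\omega=1$. Consider

$$v(t,x)=\int_{|e|=1}\chi(e)\,e\int_0^\infty\Big(\omega(s)f\big(\rho(t,x+se)\big)+\tilde\omega(s)g\big(\rho(t,x-se)\big)\Big)ds\,de.$$

Each vehicle is drawn towards free space ahead and is pushed by the vehicles behind. This is (2.7) with $F=0$, $w=0$, $g_1=-f$ and $g_2=g$. The kernels have the form (2.11), with angular weights $\chi(-e)$ and $\chi(e)$. The law is monotone with $J=(\min|f'|)J_1$, *for every strength of the look-behind term, including zero*.

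The longitudinal speed is non-negative, and

$$Q(s)=\Big(s f(s)+s\,g(s)\int_0^\infty\tilde\omega,\ 0\Big).$$

Thus nudging from behind raises the flow, and by Theorem 3.3 the raised diagram governs the large-scale dynamics, including shocks.

If $\rho$ depends only on $x_1$, the look-ahead part reduces to the averaged-speed model of [13], with the bounded non-increasing kernel $y\mapsto\int\chi(e)\omega(y/e_1)\,de$. The singularity $1/|z|$ then appears only as the jump of that kernel at the origin.

**Example 4.3 (Side boundaries).** Let the road be the strip $0<x_2<1/2$, and extend $\rho_0$ evenly in $x_2$ to $\mathbb T$. A vehicle near an edge then also reacts to the mirror images of its neighbours. Suppose that the law is monotone and commutes with the reflection $x_2\mapsto-x_2$, as in Example 4.2. By uniqueness, $\rho$ stays even in $x_2$. Hence $v_2$ is odd, periodic and continuous, and it vanishes at $x_2=0$ and $x_2=1/2$. No vehicle leaves the road, and Theorems 2.5, 3.2 and 3.3 apply. Other road widths are obtained by rescaling $x_2$.

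## 5. Proofs of Main Results

Throughout this section, $p$ is a fixed kernel (2.11) with constant $\chi$, $\int\chi=1$, and a smooth $\omega$ which equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Then $P:=J_p$ is a smooth, even, non-negative mollifier, and

$$\operatorname{div}(\tau p^\tau)=\delta_0-P^\tau\quad\text{for all }\tau>0.$$

We need two lemmas. The first collects standard facts about transport.

**Lemma 5.1:** *Let $v\in C^0([0,T]\times\mathbb T;\mathbb R^d)$ satisfy $|v|\le M$, $|\operatorname{div}v|\le M$ and $|v(t,x)-v(t,x')|\le M\mu(|x-x'|)$. Then $v$ has a unique flow of homeomorphisms $X(t,\cdot)$. The flow and its inverse have a modulus of continuity depending only on $M$ and $T$. For fixed $M$, they depend continuously on $v$ in the sup norm. With $\ell(t,y)=\int_0^t\operatorname{div}v(s,X(s,y))\,ds$,*

$$\int_{\mathbb T}\varphi(X(t,y))e^{\ell(t,y)}dy=\int_{\mathbb T}\varphi\,dx\quad\text{for all }\varphi\in L^\infty(\mathbb T).\tag{5.1}$$

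*For $0\le\rho_0\in L^\infty$, problem (2.1), (2.3) has exactly one bounded, non-negative, weakly-star continuous solution, namely*

$$\rho(t,X(t,y))=\rho_0(y)e^{-\ell(t,y)}.\tag{5.2}$$

*It belongs to $C^0([0,T];L^1)$ and satisfies, for every constant $c\ge0$,*

$$\partial_t(\rho-c)_++\operatorname{div}\big((\rho-c)_+v\big)=-c\,1_{\{\rho>c\}}\operatorname{div}v,\qquad\frac d{dt}\int_{\mathbb T}\rho\ln\rho=-\int_{\mathbb T}\rho\operatorname{div}v.\tag{5.3}$$

**Proof:** The statements on the flow follow from Osgood's lemma.

Mollify $v$ in $x$. The corresponding flows $X_n$ converge uniformly to $X$ and satisfy (5.1) with $|\ell_n|\le MT$. Hence the images of Lebesgue measure under $X_n(t,\cdot)$ and $X(t,\cdot)$ have densities at most $e^{MT}$. By approximation with continuous functions, $\varphi_n\to\varphi$ in $L^1$ then implies $\varphi_n\circ X_n\to\varphi\circ X$ in $L^1$. Thus $\ell_n\to\ell$ in $L^1$, and (5.1) follows.

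By the superposition principle [2, Theorem 8.2.1], a non-negative weakly continuous solution of a continuity equation with bounded velocity is a superposition of integral curves. These curves are unique, so $\rho[t]$ is the image of $\rho_0\,dy$ under $X(t,\cdot)$. Conversely, this image is a solution. By (5.1) it is given by (5.2). Since $\|\rho[t]\|_2^2=\int\rho_0^2e^{-\ell}$ is continuous in $t$, weak continuity implies strong continuity.

For $\eta\in C^1$ and smooth $\varphi$, differentiate the identity $\int\varphi\,\eta(\rho)dx=\int\varphi(X)\,\eta(\rho_0e^{-\ell})e^\ell dy$ in time. This gives

$$\partial_t\eta(\rho)+\operatorname{div}(\eta(\rho)v)=\big(\eta(\rho)-\rho\eta'(\rho)\big)\operatorname{div}v.$$

Letting $\eta'\to1_{(c,\infty)}$ boundedly and pointwise, with $\eta(0)=0$, gives the first identity in (5.3). The second follows from $\int\rho\ln\rho=\int\rho_0(\ln\rho_0-\ell)$. $\lhd$

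The second lemma contains the structure of monotone laws. By (2.8) and the chain rule,

$$\operatorname{div}K(\rho)=G(\rho)-B(\rho),\tag{5.4}$$

where $G(s)=\sum_ja_jg_j(s)$ is local and

$$B(\rho)=\sum_jJ_j*g_j(\rho)-\sum_i\partial_iF(w*\rho)\cdot(Dw_i*\rho).$$

For constants $c$ we have $B(c)=G(c)$.

**Lemma 5.2:** *Let $K$ be monotone, $\rho,\sigma\in\mathcal X$ and $c\in[0,R]$. Then, almost everywhere,*

$$B(\rho)-B(\sigma)\ge J*(\rho-\sigma)\quad\text{if }\sigma\le\rho,\tag{5.5}$$

$$1_{\{\rho>c\}}\operatorname{div}K(\rho)\ge\operatorname{div}K(\rho\vee c).\tag{5.6}$$

*Moreover,*

$$\int_{\mathbb T}\rho\operatorname{div}K(\rho)\,dx\ge\frac12\int J(z)\,\|\rho-\rho(\cdot-z)\|_2^2\,dz.\tag{5.7}$$

**Proof:** Let $h=\rho-\sigma\ge0$. Write the measures in (2.10) as densities with respect to one dominating measure. By continuity in $s$, the inequality between the densities holds for all $s$ outside one null set of $z$. Integrating in $s$ from $\sigma(x-z)$ to $\rho(x-z)$, and then in $z$, gives

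$$\sum_jJ_j*\big(g_j(\rho)-g_j(\sigma)\big)\ge\nu*h+J*h.$$

On the other hand, for each $i$,

$$\big|\partial_iF(w*\rho)\cdot(Dw_i*\rho)-\partial_iF(w*\sigma)\cdot(Dw_i*\sigma)\big|\le L_1|Dw_i|*h+L_2R\,|Dw_i|(\mathbb R^d)\,|w|*h.$$

The right-hand sides sum to $\nu*h$. This proves (5.5).

Put $r=\rho\vee c$. By (5.4) and (5.5), on $\{\rho>c\}$ we have

$$\operatorname{div}K(\rho)-\operatorname{div}K(r)=B(r)-B(\rho)\ge J*(c-\rho)_+,$$

while on $\{\rho\le c\}$ we have

$$-\operatorname{div}K(r)=B(r)-B(c)\ge J*(\rho-c)_+.$$

This proves (5.6). Since $\operatorname{div}K(r)$ has zero integral, it also gives

$$\int_{\{\rho>c\}}\operatorname{div}K(\rho)\ge\int_{\mathbb T}\Big(1_{\{\rho>c\}}\,J*(c-\rho)_++1_{\{\rho\le c\}}\,J*(\rho-c)_+\Big).$$

For $a,b\in[0,R]$ we have

$$\int_0^R\big(1_{\{a>c\}}(c-b)_++1_{\{a\le c\}}(b-c)_+\big)dc=\tfrac12(a-b)^2.$$

Integration in $c$ therefore yields (5.7). $\lhd$

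**Proof of Theorem 2.2:** Let $\sigma\in\mathcal X$ be smooth and equal to $R$ on an open set $U$, and let $\rho$ be a solution starting from $\sigma$. For $0\le\varphi\in C_c^\infty(U)$,

$$0\ge\frac1t\int\varphi\,(\rho[t]-\sigma)=\frac1t\int_0^t\!\!\int\rho[s]\,K(\rho[s])\cdot\nabla\varphi\,dx\,ds\ \longrightarrow\ R\int K(\sigma)\cdot\nabla\varphi$$

as $t\to0$. Hence

$$\operatorname{div}K(\sigma)\ge0\quad\text{in }U.\tag{5.8}$$

Now let $\rho\in\mathcal X$ be any smooth profile.

Suppose that (a) holds. Given $x_0$ and a small $\tau>0$, choose a smooth $\sigma\in\mathcal X$ which equals $R$ for $|x-x_0|<\tau$ and equals $\rho$ for $|x-x_0|>2\tau$. By (5.8), $\operatorname{div}(P^\tau*K(\sigma))(x_0)\ge0$. Therefore

$$\operatorname{div}\big(P^\tau*K(\rho)\big)(x_0)\ge-\|\nabla P^\tau\|_1\,\|K(\rho)-K(\sigma)\|_\infty\ge-C\tau^{-1}\theta_K(C\tau^d).$$

The right-hand side is independent of $x_0$ and tends to zero with $\tau$. Thus $\operatorname{div}K(\rho)$ is a non-negative distribution with zero integral, and so it vanishes.

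Suppose that (b) holds. Fix a segment of length $1/2$ parallel to the $x_1$-axis. Choose smooth $\sigma_n\in\mathcal X$ which equal $R$ within distance $1/n$ of the segment and equal $\rho$ beyond distance $2/n$. By (5.8), the continuous function $K_1(\sigma_n)$ is non-decreasing along the segment. Since $d\ge2$, $\sigma_n\to\rho$ in $L^1$, so the same is true of $K_1(\rho)$. The segment is arbitrary and $K_1(\rho)$ is periodic. Hence $\partial_1K_1(\rho)=0$.

In both cases, continuity of $K$ extends $\operatorname{div}K(\rho)=0$ to all $\rho\in\mathcal X$.

For the last assertion, fix $i$ and $s_1,s_2\in[0,R]$. Let $\rho=s_1$ for $0<x_i<1/2$ and $\rho=s_2$ for $1/2<x_i<1$. Then $K(\rho)$ depends only on $x_i$ and is divergence-free, so $K_i(\rho)$ is constant. Its values at $x_i=1/4$ and $x_i=3/4$ are $V_i(s_1)$ and $V_i(s_2)$. $\lhd$

**Proof of Theorem 2.5:** Fix $T>0$. Constants in this proof may depend on $T$ and on the law.

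For $h\in\mathcal K$ and Lipschitz $g$, the functions $h*g(\rho)$, $\rho\in\mathcal X$, are uniformly bounded and have modulus of continuity $C\mu$. The map $\rho\mapsto h*g(\rho)$ is uniformly continuous from $\mathcal X$ to $C^0$, as is seen by splitting $h$ into a bounded part and a part with small $L^1$ norm. Together with (5.4), this shows that the fields $K(\rho)$ satisfy the bounds of Lemma 5.1 with one constant $M$. Under the second alternative of (H1), $B(\rho)$ has the same boundedness and continuity properties as $h*g(\rho)$.

*Step 1: Existence under the second alternative of (H1).* Let $\mathcal Y$ be the closed convex set of all $\sigma\in C^0([0,T];L^1)$ with $\rho_{\min}\le\sigma\le\rho_{\max}$. Given $\sigma\in\mathcal Y$, let $X$ be the flow of $K(\sigma[t])$, put $\beta[t]=B(\sigma[t])$, and solve

$$\partial_tr=-r\,\big(G(r)-\beta(t,X(t,y))\big),\qquad r(0,y)=\rho_0(y).$$

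By (5.5), $G(\rho_{\min})\le\beta\le G(\rho_{\max})$. Hence $r$ stays in $[\rho_{\min},\rho_{\max}]$. Define $S\sigma$ by $(S\sigma)(t,X(t,y))=r(t,y)$.

If the initial value of $r$ is continuous, Lemma 5.1 and Gronwall's lemma show that $S$ maps $\mathcal Y$ continuously into an equicontinuous family of functions of $(t,x)$. Now replace the initial value by another one with values in $[\rho_{\min},\rho_{\max}]$. By Gronwall's lemma and (5.1), $S\sigma$ changes in $C^0([0,T];L^1)$ by at most $C$ times the $L^1$ distance of the two initial values, uniformly in $\sigma$. For general $\rho_0$, the map $S$ is thus a uniform limit of continuous maps $\mathcal Y\to\mathcal Y$ with relatively compact range, and it has the same properties.

Schauder's theorem gives a fixed point $\rho=S\rho$. By (5.4), the equation for $r$ then reads $\partial_tr=-r\operatorname{div}v(t,X)$ with $v[t]=K(\rho[t])$. Hence (5.2) holds, and $\rho$ is a solution satisfying (2.4).

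*Step 2: Existence for affine $g_j$.* After combining the kernels and absorbing a constant into $F$, we may assume $m=1$ and $g_1(s)=s$. Replace $w$ and $k_1$ by

$$w_\tau=P^\tau*w,\qquad k_\tau=P^\tau*k_1+a_1\tau p^\tau.$$

Then $\operatorname{div}k_\tau=a_1\delta_0-P^\tau*J_1$, and the measure (2.9) for $w_\tau$ is at most $P^\tau*\nu$. Convolving (2.10) with $P^\tau$ shows that the new law is monotone. It satisfies the second alternative of (H1), so Step 1 gives solutions $\rho_\tau$ obeying (2.4).

As $\tau\to0$, we have $w_\tau\to w$ and $k_\tau\to k_1$ in $L^1$. The speeds are uniformly bounded, so $t\mapsto\int\varphi\rho_\tau[t]$ is Lipschitz uniformly in $\tau$ for each smooth $\varphi$. Along a subsequence, $\rho_\tau[t]\to\rho[t]$ weakly-star for every $t$, and $\rho$ is weakly-star continuous. The speeds then converge boundedly and pointwise to $K(\rho[t])$, which is continuous in $(t,x)$. We may therefore pass to the limit in (2.1) and (2.4). By Lemma 5.1, $\rho\in C^0([0,T];L^1)$.

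*Step 3: Uniqueness.* Let $\rho,\bar\rho$ be solutions with the same initial profile. By Lemma 5.1 they have the form (5.2), with flows $X,\bar X$, lifted to $\mathbb R^d$, and functions $\ell,\bar\ell$. For $h\in\mathcal K$ with periodization $\tilde h$, and Lipschitz $g$, formula (5.1) gives

$$(h*g(\rho[t]))(x)=\int_{\mathbb T}\tilde h(x-X(t,y))\,g(\rho_0e^{-\ell})e^{\ell}\,dy.$$

By the definition of $\mathcal K$ and Jensen's inequality,

$$\|h*g(\rho[t])-h*g(\bar\rho[t])\|_1\le C\mu\big(\|X[t]-\bar X[t]\|_1\big)+C\|\ell[t]-\bar\ell[t]\|_1.\tag{5.9}$$

If $g$ is affine, the last term can be omitted, because constants cancel and $\rho_0e^{-\ell}e^{\ell}=\rho_0$.

Let $E(t)=\|X[t]-\bar X[t]\|_1$ in the affine case, and add $\|\ell[t]-\bar\ell[t]\|_1$ to $E(t)$ in the other case. By (5.9), $\|v[t]-\bar v[t]\|_1\le C\mu(E(t))$. Moreover,

$$|\partial_t(X-\bar X)|\le M\mu(|X-\bar X|)+|v-\bar v|(t,\bar X).$$

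In the non-affine case (5.9) also gives $\|B(\rho[t])-B(\bar\rho[t])\|_1\le C\mu(E(t))$. Since $\partial_t\ell=G(\rho_0e^{-\ell})-B(\rho[t])(X)$, we have

$$|\partial_t(\ell-\bar\ell)|\le C|\ell-\bar\ell|+C\mu(|X-\bar X|)+|B(\rho[t])-B(\bar\rho[t])|(\bar X).$$

Integrating in $y$ and $t$, and using (5.1) and Jensen's inequality, we obtain $E(t)\le C\int_0^t\mu(E(s))ds$ in both cases. Osgood's lemma gives $E\equiv0$. Hence $X=\bar X$ and $\rho=\bar\rho$. Since $T$ is arbitrary, the theorem follows. $\lhd$

**Proof of Theorem 3.1:** By Lemma 2.4, $\operatorname{div}k_0=a_0\delta_0-J_0$, where $J_0(z)=3\zeta^{-1}(1-|z|/\zeta)_+^2|z|^{1-d}$. Fix $0<\tau<\zeta-\zeta_0$ and put $\bar k=-\tau p^\tau*\nu$, with $\nu$ given by (2.9).

Convolution with a finite, compactly supported measure preserves the class $\mathcal K$ and the last estimate of Lemma 2.4. Furthermore,

$$\operatorname{div}(\kappa k_0+\bar k)=\kappa a_0\delta_0-\big(\nu+\kappa J_0-P^\tau*\nu\big).$$

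The function $P^\tau*\nu$ is bounded and supported in $\{|z|\le\zeta_0+\tau\}$, where $J_0$ has a positive lower bound. Hence (H2) holds with $J=\kappa J_0/2$ for all large $\kappa$. Condition (H1) holds because $g_1(s)=s$.

The kernels $k_0$ and $p$ are odd, so $\int k_0=\int\bar k=0$ and the fundamental diagram is unchanged. The bound on $\theta_K$ follows from Remark (i) after Theorem 2.2 and Lemma 2.4.

If $w$ is Lipschitz, then $\nu$ has a bounded density. In that case $\kappa J_0/2\ge\nu$ for large $\kappa$, and $\bar k$ is not needed. $\lhd$

In the remaining proofs we write $\rho=\rho_\varepsilon$. Constants are independent of $\varepsilon$ and $t$.

**Proof of Theorem 3.2:** Let $\lambda(\xi)$ be the numerator in (3.2). It is continuous and positive for $\xi\ne0$, and it tends to $\int J$ at infinity by the Riemann–Lebesgue lemma. By (2.10), $J$ has compact support, so

$$\lambda(\xi)=\tfrac12\int J(z)(\xi\cdot z)^2dz+O(|\xi|^4).$$

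The quadratic form is positive definite. Hence $\gamma>0$.

For $\sigma\in\mathcal X$ with Fourier coefficients $\hat\sigma_n$, define

$$H(\sigma)=\int_{\mathbb T}\Big(\sigma\ln\frac{\sigma}{\rho^*}+\rho^*-\sigma\Big)dx,\qquad D(\sigma)=\int J(z)\,\|\sigma-\sigma(\cdot-\varepsilon z)\|_2^2\,dz.$$

By (5.3), and (5.7) applied to $K_\varepsilon$,

$$\frac d{dt}H(\rho[t])\le-\frac1{2\varepsilon}D(\rho[t]).\tag{5.10}$$

By Parseval's identity,

$$D(\sigma)=2\sum_n\lambda(2\pi\varepsilon n)|\hat\sigma_n|^2\ge2\gamma\sum_n\min\big(1,|2\pi\varepsilon n|^2\big)|\hat\sigma_n|^2.\tag{5.11}$$

The mean of $\rho[t]$ is $\rho^*$, so $D(\rho[t])\ge2\gamma\varepsilon^2\|\rho[t]-\rho^*\|_2^2$. Taylor's formula, (2.4) and the inequality $\ln s\le s-1$ give

$$\frac1{2\rho_{\max}}\|\rho[t]-\rho^*\|_2^2\le H(\rho[t])\le\frac1{\rho^*}\|\rho[t]-\rho^*\|_2^2.$$

Therefore $\frac d{dt}H(\rho[t])\le-\gamma\varepsilon\rho^*H(\rho[t])$, and (3.3) follows. $\lhd$

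**Proof of Theorem 3.3:** We use the following standard consequences of Kruzhkov's theory [17]. For $u_0\in\mathcal X$, problem (3.4) has a unique entropy solution $u\in C^0([0,\infty);\mathcal X)$. The solution map conserves mass, is an $L^1$ contraction and does not increase total variation. For all $c\in[0,R]$,

$$\partial_t(c-u)_++\operatorname{div}\big(Q(c\vee u)-Q(u)\big)\le0.\tag{5.12}$$

*Step 1: Quadratic differences are small.* We have $2(1-\cos(2\pi n\cdot y))\le\min(4,|2\pi n|^2|y|^2)$. Hence (5.11) gives

$$\|\sigma(\cdot+y)-\sigma\|_2^2\le\frac1{2\gamma}\max\Big(4,\frac{|y|^2}{\varepsilon^2}\Big)D(\sigma).\tag{5.13}$$

Put

$$\Lambda=|w|+\sum_j|k_j|,\qquad\Delta_z\sigma(x)=\sigma(x-\varepsilon z)-\sigma(x),\qquad\mathcal E(t,x)=\int\Lambda(z)\,|\Delta_z\rho(t,x)|^2dz.$$

Since $\Lambda$ is integrable with compact support, (5.13) implies $\int\mathcal E\,dx\le CD(\rho[t])$. Also $H(\rho_0)\le\|\rho_0\|_2^2/\rho^*\le R$. By (5.10),

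$$\int_0^\infty\!\!\int_{\mathbb T}\mathcal E\,dx\,dt\le C\varepsilon.\tag{5.14}$$

This bound is trivial if $\rho^*=0$.

*Step 2: An exact entropy inequality.* For $c\in[0,R]$, (5.3) and (5.6) give

$$\partial_t(\rho-c)_++\operatorname{div}\Psi(\cdot,\cdot,c)\le0,\qquad\Psi(\cdot,\cdot,c):=(\rho-c)_+K_\varepsilon(\rho)+cK_\varepsilon(\rho\vee c).\tag{5.15}$$

The function $\Psi$ is bounded and Lipschitz in $c$.

*Step 3: Expansion of the entropy flux.* Let $\bar w=\int w$, and define the $\mathbb R^d$-valued functions

$$A(z,s)=DF(s\bar w)\,w(z)+\sum_jk_j(z)g_j'(s),\qquad\Theta(z,s)=\int_0^ss'A(z,s')\,ds'.$$

Then $|\partial_s\Theta|+|\partial_s^2\Theta|\le C\Lambda(z)$. We claim that, with $r=\rho[t]\vee c$ and uniformly in $c$,

$$\Big|\Psi(t,x,c)-Q(r(x))-\int\big(\Theta(z,r(x-\varepsilon z))-\Theta(z,r(x))\big)dz\Big|\le C\mathcal E(t,x).\tag{5.16}$$

To prove this, write

$$\Psi=rK_\varepsilon(r)+(\rho-c)_+\big(K_\varepsilon(\rho)-K_\varepsilon(r)\big).$$

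Since $r-\rho=(c-\rho)_+$, the second term is at most

$$C\int\Lambda(z)\,(\rho(t,x)-c)_+\,(c-\rho(t,x-\varepsilon z))_+\,dz\le C\mathcal E(t,x)$$

in absolute value. For the first term, Taylor's formula and the Cauchy–Schwarz inequality give

$$\Big|K_\varepsilon(r)(x)-V(r(x))-\int A(z,r(x))\,\Delta_zr(x)\,dz\Big|\le C\int\Lambda(z)|\Delta_zr(x)|^2dz.$$

Taylor's formula for $\Theta$ gives

$$\big|r(x)A(z,r(x))\Delta_zr(x)-\Theta(z,r(x-\varepsilon z))+\Theta(z,r(x))\big|\le C\Lambda(z)|\Delta_zr(x)|^2.$$

Since $|\Delta_zr|\le|\Delta_z\rho|$, estimate (5.16) follows.

*Step 4: Doubling of variables.* Let $\tau>0$ and let $\varphi$ be the periodization of $P^\tau$, so that $\|\nabla\varphi\|_1\le C/\tau$. Define

$$N(t)=\iint_{\mathbb T\times\mathbb T}\varphi(x-y)\big(\rho(t,x)-u(t,y)\big)_+dx\,dy.$$

Take $c=u(s,y)$ in (5.15) and $c=\rho(t,x)$ in (5.12). Test both with $\varphi(x-y)$ times a mollifier in $t-s$ and a cut-off in $t$, and add the results. Both $\rho$ and $u$ are continuous in time with values in $L^1$, and $\Psi$ is Lipschitz in $c$, so the time mollifier can be removed. The term $Q(u(t,y))$ integrates to zero against $\nabla\varphi(x-y)$. For every $T>0$ we obtain

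$$N(T)-N(0)\le\int_0^T\!\!\iint\nabla\varphi(x-y)\cdot\Big(\Psi\big(t,x,u(t,y)\big)-Q\big(\rho(t,x)\vee u(t,y)\big)\Big)dx\,dy\,dt.$$

Insert (5.16). By (5.14), the remainder contributes at most $C\varepsilon/\tau$.

In the terms containing $\Theta$, change variables in $x$. For fixed $t$ and $z$ they become

$$\iint\nabla\psi_z(x-y)\cdot\Theta\big(z,\rho(t,x)\vee u(t,y)\big)\,dy\,dx,\qquad\psi_z:=\varphi(\cdot+\varepsilon z)-\varphi.$$

For fixed $x$, the function $y\mapsto\Theta(z,\rho(t,x)\vee u(t,y))$ has variation measure at most $C\Lambda(z)|Du[t]|$. Integrate by parts in $y$ and then integrate in $x$. The last display is bounded by

$$C\Lambda(z)\,\|\psi_z\|_1\,TV(u[t])\le C\Lambda(z)\,|z|\,\frac\varepsilon\tau\,TV(u_0).$$

Integration in $z$ and $t$ gives

$$N(T)-N(0)\le C\frac\varepsilon\tau\big(1+T\,TV(u_0)\big).$$

*Step 5: Conclusion.* We have $\big|N(t)-\int(\rho[t]-u[t])_+\big|\le\tau\,TV(u_0)$. Moreover,

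$$\|\rho[t]-u[t]\|_1=2\int(\rho[t]-u[t])_+-\int(\rho[t]-u[t]),$$

and the last integral is constant in time. Therefore

$$\|\rho[T]-u[T]\|_1\le\|\rho_0-u_0\|_1+4\tau\,TV(u_0)+C\frac\varepsilon\tau\big(1+T\,TV(u_0)\big).$$

Taking the infimum over $\tau>0$ proves (3.5).

Finally, let $U$ be the entropy solution with an arbitrary initial profile $\rho_0\in\mathcal X$. By (3.5) and the $L^1$ contraction,

$$\limsup_{\varepsilon\to0}\ \max_{t\le T}\|\rho_\varepsilon[t]-U[t]\|_1\le2\|\rho_0-u_0\|_1\quad\text{for every }u_0\in\mathcal X\cap BV.$$

Since $\mathcal X\cap BV$ is dense in $\mathcal X$, the last assertion follows. $\lhd$

**Proof of Proposition 3.4:** Since $Q_1$ is affine on $[s_1,s_2]$, each $u[t]$ is a translate of $\rho_0$. Let $E=\max_{t\le1}\|\rho[t]-u[t]\|_1$. Both $\rho$ and $u$ take values in $[s_1,s_2]$, where the integrand of $H$ is Lipschitz. By (5.10),

$$\int_0^1D(\rho[t])\,dt\le2\varepsilon\big(H(u[1])-H(\rho[1])\big)\le C\varepsilon E.$$

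Take $y=(\sqrt\varepsilon,0,\dots,0)$. By (5.13), $\int_0^1\|\rho(t,\cdot+y)-\rho[t]\|_2^2\,dt\le CE$. On the other hand,

$$2\sqrt\varepsilon\,(s_2-s_1)^2=\|u(t,\cdot+y)-u[t]\|_2^2\le2\|\rho(t,\cdot+y)-\rho[t]\|_2^2+8RE.$$

Integrating over $t\in[0,1]$ gives $\sqrt\varepsilon\le CE$. $\lhd$

## 6. Concluding Remarks

Without lanes, a short-range law of the form (2.5) with a density-dependent equilibrium speed can be safe only if it uses lateral motion and a singular interaction. At the critical singularity, monotone laws are well-posed, stabilize uniform flow globally and converge to the local model at the rate $\sqrt\varepsilon$ for $BV$ data.

Several questions are not settled here. Condition (H2) is sufficient, and we have not determined the least nudging strength needed for a given nonlinear $F$. Theorem 2.2 shows that the usual laws with bounded kernels are unsafe, but it does not decide whether some of them have a local limit in a weaker sense. Finally, all laws in Section 3 are translation invariant. Roads of variable width and on-ramps require kernels which depend on position.

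## References

[1] Agazzi, A., G. Bruno, F. Pasqualotto and P. Rigollet, "Quantitative Diffusive Limits for Singular Nonlocal Transport", arXiv:2609.11837.

[2] Ambrosio, L., N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition, Birkhäuser, 2008.

[3] Bertozzi, A. L., T. Laurent and F. Léger, "Aggregation and Spreading via the Newtonian Potential: The Dynamics of Patch Solutions", *Mathematical Models and Methods in Applied Sciences*, 22, 2012.

[4] Blandin, S. and P. Goatin, "Well-Posedness of a Conservation Law with Non-Local Flux Arising in Traffic Flow Modeling", *Numerische Mathematik*, 132, 2016, 217–241.

[5] Bouchut, F. and B. Perthame, "Kružkov's Estimates for Scalar Conservation Laws Revisited", *Transactions of the American Mathematical Society*, 350, 1998, 2847–2870.

[6] Bressan, A. and W. Shen, "On Traffic Flow with Nonlocal Flux: A Relaxation Representation", *Archive for Rational Mechanics and Analysis*, 237, 2020, 1213–1236.

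[7] Cockburn, B. and P.-A. Gremaud, "A Priori Error Estimates for Numerical Methods for Scalar Conservation Laws. Part I: The General Approach", *Mathematics of Computation*, 65, 1996, 533–573.

[8] Colombo, M., G. Crippa, E. Marconi and L. V. Spinolo, "Nonlocal Traffic Models with General Kernels: Singular Limit, Entropy Admissibility, and Convergence Rate", *Archive for Rational Mechanics and Analysis*, 247, 2023.

[9] Colombo, M., G. Crippa and L. V. Spinolo, "On the Singular Local Limit for Conservation Laws with Nonlocal Fluxes", *Archive for Rational Mechanics and Analysis*, 233, 2019, 1131–1167.

[10] Colombo, M., G. Crippa and L. V. Spinolo, "On Multidimensional Nonlocal Conservation Laws with BV Kernels", arXiv:2408.02423.

[11] Colombo, R. M., M. Garavello and M. Lécureux-Mercier, "A Class of Nonlocal Models for Pedestrian Traffic", *Mathematical Models and Methods in Applied Sciences*, 22, 2012.

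[12] Crandall, M. G. and A. Majda, "Monotone Difference Approximations for Scalar Conservation Laws", *Mathematics of Computation*, 34, 1980, 1–21.

[13] Friedrich, J., O. Kolb and S. Göttlich, "A Godunov Type Scheme for a Class of LWR Traffic Flow Models with Non-Local Flux", *Networks and Heterogeneous Media*, 13, 2018, 531–547.

[14] Huang, K. and Q. Du, "Stability of a Nonlocal Traffic Flow Model for Connected Vehicles", *SIAM Journal on Applied Mathematics*, 82, 2022, 221–243.

[15] Karafyllis, I., D. Theodosis and M. Papageorgiou, "Analysis and Control of a Non-Local PDE Traffic Flow Model", *International Journal of Control*, 95, 2022, 660–678 (arXiv:2003.02826).

[16] Keimer, A. and L. Pflug, "Nonlocal Approximation Principle for Entropy Solutions of Scalar Conservation Laws", arXiv:2605.00635.

[17] Kruzhkov, S. N., "First Order Quasilinear Equations in Several Independent Variables", *Mathematics of the USSR-Sbornik*, 10, 1970, 217–243.

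[18] Kuznetsov, N. N., "Accuracy of Some Approximate Methods for Computing the Weak Solutions of a First-Order Quasi-Linear Equation", *USSR Computational Mathematics and Mathematical Physics*, 16, 1976, 105–119.

[19] Marchioro, C. and M. Pulvirenti, *Mathematical Theory of Incompressible Nonviscous Fluids*, Springer, 1994.

[20] Papageorgiou, M., K.-S. Mountakis, I. Karafyllis, I. Papamichail and Y. Wang, "Lane-Free Artificial-Fluid Concept for Vehicular Traffic", *Proceedings of the IEEE*, 109, 2021, 114–121.

[21] Perthame, B. and N. Vauchelet, "Incompressible Limit of a Mechanical Model of Tumour Growth with Viscosity", *Philosophical Transactions of the Royal Society A*, 373, 2015.

[22] Yudovich, V. I., "Non-Stationary Flow of an Ideal Incompressible Liquid", *USSR Computational Mathematics and Mathematical Physics*, 3, 1963, 1407–1456.

## Appendix

**Proof of Lemma 2.4:** For a test function $\varphi$, polar coordinates and integration by parts give

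$$-\int k\cdot\nabla\varphi=-\int_{|e|=1}\chi(e)\int_0^\infty\omega(s)\,\frac{d}{ds}\varphi(se)\,ds\,de=\varphi(0)\,\omega(0)\int\chi-\int J_k\varphi.$$

Since $\int J_k=\omega(0)\int\chi$, this is the formula for $\operatorname{div}k$.

Let $h$ be either $k$ or $J_k$. It has compact support, is locally Lipschitz away from the origin, and satisfies $|h(z)|\le C|z|^{1-d}$ and $|\nabla h(z)|\le C|z|^{-d}$. Let $|y|\le1$. The integral of $|h(z+y)-h(z)|$ over $\{|z|\le2|y|\}$ is at most $C|y|$. Over the remaining set it is at most

$$C|y|\int_{2|y|<|z|<C}|z|^{-d}dz\le C\mu(|y|).$$

For $|y|>1$ the bound $2\|h\|_1$ suffices. Hence $h\in\mathcal K$.

Finally, among sets $E$ of given measure, the integral $\int_E|z|^{1-d}dz$ is largest for a ball centred at the origin, where it equals $C|E|^{1/d}$. $\lhd$
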